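# One Autocovariance Function Identifies the Latent Causal Graph of a Hawkes Process with a Common Decay Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Event data usually record only part of the system that generates them. For Hawkes processes with a common decay function, Jin & Huang (2026) use covariances to find latent subprocesses that have two observed surrogates reached by paths of equal length. We show that surrogates and path conditions are unnecessary. Let the decay function be unknown, nonincreasing and of bounded support, and let every latent subprocess be self-exciting and upstream of an observed one. For almost all parameters, the observed means and covariances determine the decay function, the number of latent subprocesses, and the normalized excitation matrix up to a rotation of the latent coordinates. Our main theorem determines when sparsity resolves this rotation. A graph without reciprocal latent pairs is generically the unique sparsest explanation of the covariances **if and only if** it contains no latent clique whose members have the same parents and children outside it. One observed subprocess suffices, whatever the size and depth of the latent network. Third-order cumulants remove both graph restrictions and determine all parameters. For a known decay function, they do so in polynomial time.

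## 1 Introduction

A neural recording, an alarm log or a trading record shows a few event streams from a much larger network. Multivariate Hawkes processes (Hawkes, 1971) are a standard model of such networks. The unrecorded subprocesses can confound the recorded ones, relay their influence, and form feedback loops of their own. The basic question is how much of this hidden graph can be learned from low-order statistics.

Jin & Huang (2026) study this question when all excitation functions share one decay function. They show that certain latent confounders lower the rank of a cross-covariance matrix. Their guarantee needs at least two observed surrogates for each latent confounder, reached by acyclic paths of equal length. It therefore says nothing when one subprocess is recorded, or when a latent circuit reaches the data through a single edge.

We show that a common decay function gives far more information. A covariance is a sum over *treks*, that is, pairs of directed walks with a common source. In a first-order autoregression, the lag of a covariance reveals only the difference between the lengths of the two walks. In a Hawkes process whose decay function has bounded support, the covariance separates treks by **both** lengths. A single autocovariance function then carries about $n^2/2$ independent numbers describing a network of $n$ subprocesses. Our contributions are:

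- We determine exactly what second-order statistics contain: the size of the network, its normalized excitation matrix up to a latent rotation, and generically the decay function (Theorems 4.1 and 4.2).
- For graphs without reciprocal latent pairs, we give a necessary and sufficient graphical condition for the whole graph to be the unique sparsest explanation (Theorem 4.4). Competing graphs are unrestricted.
- We prove that third-order cumulants determine all parameters, with no sparsity condition, and give a polynomial-time reconstruction (Theorems 4.5 and 5.1).

## 2 Related Work

**Hawkes Processes.** Under full observation, second-order statistics determine the excitation functions (Bacry & Muzy, 2016), and integrated third-order cumulants can be used to estimate their integrals (Achab et al., 2018). We use the cumulant formulas of Jovanović et al. (2015). Jung & Lee (2026) obtain local identification of integrated parameters in the presence of a common unobserved signal. Kresin et al. (2026) show that spectra cannot distinguish Hawkes processes from certain reversible cluster processes, which lie outside our model class. Mogensen & Hansen (2020) characterize the equivalence of marginalized local independence graphs. None of these results reconstructs a latent network. The closest work is Jin & Huang (2026), and our starting point is their observation that a common decay function makes path lengths visible.

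**Causal Discovery.** Rank-based methods for independent samples need enough children for each group of latent variables (Huang et al., 2022; Dong et al., 2023). For autoregressions, Salehkaleybar et al. (2018) recover latent trees in which every latent node has its own observed parent. Reiter et al. (2024) identify effects between observed processes from spectra. Our selection principle is the analogue of the sparsest Markov representation of Raskutti & Uhler (2018). Ghassami et al. (2020) use rotations to describe equivalence in static Gaussian models. There the rotation acts on one side of a matrix, whereas here it acts by conjugation.

We borrow the realization step of Ho & Kalman (1966) and orthogonal tensor decomposition (Anandkumar et al., 2014). The parity argument in our main proof is related in spirit to the mod-two degree argument of Gortler et al. (2010) for global rigidity.

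## 3 Partially Observed Hawkes Causal Model

### 3.1 Multivariate Hawkes Process

We consider a stationary Hawkes process with subprocesses $N_1,\dots,N_n$ and intensities
$$\lambda_i(t)=\mu_i+\sum_{j=1}^n\int_{(-\infty,t)}\phi_{ij}(t-u)\,dN_j(u),\qquad \mu_i>0 .$$

**Assumption 1 (Excitation Function).** We have $\phi_{ij}=a_{ij}w$. The matrix $A=(a_{ij})$ is nonnegative with spectral radius below one. The function $w$ is a nonincreasing probability density on $(0,\infty)$ with bounded support.

The product form is that of Jin & Huang (2026), and bounded support corresponds to their finite number of effective lags. Box, linear, truncated exponential and truncated power-law kernels all qualify. Every model below satisfies Assumption 1.

### 3.2 Model Definition

A *model* is a triple $\mathcal H=(w,A,\mu)$. Its first $p\ge1$ subprocesses are observed and the other $q=n-p$ are latent. Its graph $G$ has the edge $j\to i$ when $a_{ij}>0$. A *cross edge* joins two distinct subprocesses. A *reciprocal latent pair* consists of two latent subprocesses with edges in both directions. A *relabelling* permutes the latent indices.

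**Definition 3.1 (Equivalence).** Two models with the same observed indices are *$k$-equivalent* if the cumulant measures of their observed subprocesses agree up to order $k$. They may differ in their decay functions and numbers of latent subprocesses. Primes always mark the second model.

Let $\lambda=(I-A)^{-1}\mu$ be the vector of mean rates and $\Lambda=\operatorname{diag}(\lambda)$. The *normalized excitation matrix*
$$M=\Lambda^{-1/2}A\Lambda^{1/2}$$
has the same graph as $A$. A *latent rotation* is a matrix $\operatorname{diag}(I_p,Q_0)$ with $Q_0$ real orthogonal. These matrices form a compact group $\mathbb O$.

"Almost all parameters" refers to Lebesgue measure on the edge weights and background rates, with $G$ and $w$ fixed. The map $(A,\mu)\mapsto(M,\lambda)$ is a diffeomorphism onto the open set where $M$ is positive on the edges of $G$, $\lambda>0$ and $M\sqrt\lambda<\sqrt\lambda$. Null sets can therefore be computed in $(M,\lambda)$.

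**Definition 3.2 (Nondegeneracy).** A model is *observable* if the vectors $(M^\top)^ae_i$, for $a\ge0$ and $i\le p$, span $\mathbb R^n$. It is *nondegenerate* if, in addition, the latent rows of $M^n$ are linearly independent. A graph is *admissible* if $q\ge1$ and every latent subprocess has a self-loop and a directed path to an observed subprocess.

**Proposition 3.3.** On an admissible graph, almost all parameters give a nondegenerate model.

The observability part is an instance of the structural theory of Lin (1974). Appendix A gives a short proof.

## 4 Structure Identification in Partially Observed Hawkes Processes

### 4.1 From Covariances to Latent Rotations

Define
$$F(s)=\int_0^\infty e^{-st}w(t)\,dt,\qquad r_i(z)=(I-zM^\top)^{-1}e_i .$$
For imaginary $s$, let $S_{ij}(s)$ be the Fourier transform of the reduced covariance measure of $N_i$ and $N_j$, divided by $\sqrt{\lambda_i\lambda_j}$. In this notation, the classical formula (Hawkes, 1971; Jovanović et al., 2015, Eq. 37) reads
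$$S_{ij}(s)=K_{ij}\big(F(s),F(-s)\big),\qquad K_{ij}(z,y)=r_i(z)^\top r_j(y). \tag{1}$$
The coefficient of $z^ay^b$ in $K_{ij}$ is the total weight of the treks with side lengths $a$ and $b$.

The data give $K$ only along a curve. Under Assumption 1, no nonzero polynomial vanishes on that curve (Lemma A.1), so the data determine all of $K$.

**Theorem 4.1 (Second-Order Equivalence).** Let $\mathcal H$ be observable and let $\mathcal H'$ have the same decay function. If the models are 2-equivalent, then $q'\ge q$. When $q'=q$, they are 2-equivalent if and only if their observed rates agree and $M'=QMQ^\top$ for some $Q\in\mathbb O$.

The decay function need not be known.

**Theorem 4.2 (Identifying the Decay Function).** Fix $w$ and an admissible graph. For almost all parameters, every 2-equivalent model has $w'=w$.

The proofs are in Appendices B and C.

### 4.2 Structure Discovery Through Sparsity

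A rotation usually changes the graph. We call a model with graph $G$ the *unique sparsest explanation* if every 2-equivalent model satisfies one of the following:

- it has more latent subprocesses;
- it has equally many latent subprocesses and more cross edges;
- its graph is a relabelling of $G$.

**Definition 4.3 (Homogeneous Latent Clique).** A set $U$ of at least two latent subprocesses is a *homogeneous latent clique* if:

- any two members of $U$ are adjacent;
- each subprocess outside $U$ is a parent of all or none of $U$, and a child of all or none of $U$.

**Theorem 4.4 (Identifiability of the Causal Graph).** Fix $w$, and let $G$ be an admissible graph without reciprocal latent pairs. The following are equivalent.

1. For almost all parameters on $G$, the model is the unique sparsest explanation.
2. $G$ has no homogeneous latent clique.

If (2) fails, then on a nonempty open set of parameters there is a 2-equivalent model with the same numbers of subprocesses and cross edges whose graph is not a relabelling of $G$.

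The theorem holds for $p=1$ and every $q$. It allows latent cycles of length three or more, observed causes of latent subprocesses, and reciprocal edges with an observed endpoint.

Condition (2) can be checked in polynomial time. Start from each adjacent latent pair and keep adding any subprocess that violates the second requirement of Definition 4.3. Then test whether the resulting set is a latent clique.

The proof (Appendix D) has two parts. When cross-excitation is weak, we show that a rotation which changes the graph without adding edges must mix a homogeneous clique. To reach arbitrary excitation strengths, we count the *complex* rotations that carry a matrix into the zero pattern of $G$. Up to the symmetries of $G$, this count is odd. Hence a real rotation always exists, and a competing graph can be examined at weak excitation.

### 4.3 Identification from Third-Order Cumulants

Second-order statistics do not determine the latent rates, since (1) involves only $M$. These rates appear at third order. Put
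$$\Psi(y)=(I-yM)^{-1}-I,\qquad T(u,v,x)=\sum_{m=1}^n\lambda_m^{-1/2}u_mv_mx_m .$$
Take imaginary $s_1,s_2,s_3$ with sum zero, and write $z_h=F(s_h)$ and $y_h=F(-s_h)$. For observed $i,j,k$, put $u=r_i(z_1)$, $v=r_j(z_2)$ and $x=r_k(z_3)$.

Transforming Eq. 39 of Jovanović et al. (2015) and dividing by $\sqrt{\lambda_i\lambda_j\lambda_k}$ gives the normalized bispectrum
$$B^T_{ijk}=T(u,v,x)+T(\Psi(y_1)u,v,x)+T(u,\Psi(y_2)v,x)+T(u,v,\Psi(y_3)x). \tag{2}$$
The four terms correspond to the four family trees of three events. Once $M$ is known up to rotation, (2) is linear in $T$, and $T$ singles out the true coordinates.

**Theorem 4.5 (Identifying All Parameters).** Let $\mathcal H$ be nondegenerate. Every 3-equivalent model with $w'=w$ and $q'\le q$ is a relabelling of $\mathcal H$. For almost all parameters on any admissible graph, this holds without assuming $w'=w$.

Reciprocal pairs, homogeneous cliques and complete graphs are all allowed here. The proof is in Appendix E.

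## 5 Rank-Based Recovery Algorithm

Let $P=(I_p\ \ 0)$. The algorithm takes $w$, a bound $\bar n\ge n$, the observed rates, and exact values of $S$ and $B$. All random choices are independent and have densities.

**Phase I: Recovering the network up to rotation.**

1. Draw $(2\bar n+1)^2$ imaginary frequencies $s$. For each observed pair $i,j$, solve linearly for polynomials $f,g$ of degree at most $\bar n$ in each of $z,y$. Require $g(0,0)=1$, and $f=S_{ij}(s)\,g$ at every sampled point $(F(s),F(-s))$. Set $K_{ij}=f/g$.
2. Form the block matrix $\Gamma$ whose $(a,b)$ block is the coefficient of $z^ay^b$ in $K$, for $0\le a,b\le\bar n$. Set $n=\operatorname{rank}\Gamma$.
3. Factor $\Gamma=\hat\Omega\hat\Omega^\top$, where $\hat\Omega$ is real with $n$ columns and has blocks $\hat\Omega_0=P,\hat\Omega_1,\dots,\hat\Omega_{\bar n}$. Solve $\hat\Omega_a\hat M=\hat\Omega_{a+1}$, $a<\bar n$, for $\hat M$.

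**Phase II: Recovering the latent coordinates.**

4. Draw $n^3$ imaginary pairs $(s_1,s_2)$. With $\hat M$ in place of $M$, solve (2) for a symmetric tensor $\hat T$ satisfying $\hat T(e_i,v,x)=\lambda_i^{-1/2}v_ix_i$ for $i\le p$.
5. For a random $x$, compute the unit eigenvectors $u_m$ of $\hat T(x,\cdot,\cdot)$. Choose signs so that $\hat T(u_m,u_m,u_m)>0$, and index them so that $u_i=e_i$ for $i\le p$.
6. Return $\lambda_m=\hat T(u_m,u_m,u_m)^{-2}$, $\ a_{mk}=\sqrt{\lambda_m/\lambda_k}\;u_m^\top\hat Mu_k$ and $\mu=(I-A)\lambda$.

**Theorem 5.1 (Correctness and Complexity).** For every nondegenerate model, the algorithm almost surely returns $(A,\mu)$ up to relabelling. It uses one symmetric eigendecomposition and a number of arithmetic operations and square roots polynomial in $\bar n$.

Thus one rank computation counts all latent subprocesses, and no search over parent sets is needed. The proof is in Appendix F.

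## 6 Examples

All latent subprocesses in these examples have self-loops.

**Two latent subprocesses.** In $L_1\to O\leftarrow L_2$, the latent block of $M$ is symmetric. In $L_2\to L_1\to O$, it is not, and the vector of weights into $O$ is one of its eigenvectors. These properties survive rotation, and the autocovariance of $O$ identifies each graph.

Adding $L_2\to O$ to the chain creates a homogeneous clique. The resulting graph can be confused with $L_2\leftrightarrow L_1\to O$ at second order. Third-order cumulants separate them.

**A hidden feedback loop.** Take a latent directed cycle of any length $q\ge3$, with a single edge from the cycle to the only observed subprocess. No latent subprocess has two surrogates. There is no homogeneous latent clique, so Theorem 4.4 identifies the whole graph.

**Almost all latent graphs.** Let each latent pair independently be unconnected or have one of the two orientations, with equal probabilities. The probability of a homogeneous latent clique is at most
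$$\sum_{k=2}^q\binom qk(2/3)^{\binom k2}\,3^{-(k-1)(q-k)},$$
which tends to zero as $q\to\infty$.

**The untruncated exponential.** Bounded support cannot simply be dropped. For $w(t)=e^{-t}$ and $p=1$, the spectrum is an even rational function described by $2n$ coefficients. The rotation classes form a family of dimension at least $n^2-\binom{n-1}2$, which exceeds $2n$ for $n\ge3$. So Theorem 4.1 fails for this kernel.

## 7 Conclusion and Future Work

With a common decay function of bounded support, one event stream can reveal an arbitrarily large network upstream of it. For admissible graphs without reciprocal latent pairs, homogeneous cliques are the only generic obstruction at second order. At third order, every admissible graph is generically identifiable.

These are population results. We give no finite-sample bounds, and we expect poor conditioning for deep networks and nearly exponential kernels. A second-order criterion that covers reciprocal latent pairs, or latent subprocesses without self-loops, remains open.

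# Appendix

## A Preliminaries and Proof of Proposition 3.3

By Hadamard's theorem, an entire function of order at most one with finitely many zeros is a polynomial times $e^{\gamma s}$. This gives:

**(H)** If such a function has a finite nonzero limit as $s\to+\infty$ along the real axis, it is constant.

**Lemma A.1.** The function $F$ is entire of exponential type, and:

- (a) $|F|\le1$ on $\Re s\ge0$, and $F(s)\to0$ as $|s|\to\infty$ in any half-plane $\Re s\ge-C$.
- (b) $F$ has no zeros in $\Re s>0$.
- (c) If $|c|>1$, then $F^{-1}(c)$ is an infinite discrete set contained in $\Re s<0$. As $\sigma$ runs through it, $F(-\sigma)$ is nonzero and tends to zero.
- (d) For each $\tau\in\mathbb C$, the functions $F(s)$ and $F(\tau-s)$ are algebraically independent over $\mathbb C$.

*Proof.* Bounded support makes $F$ entire of exponential type.

(a) The bound is immediate. The limit holds for step functions by direct integration, and then for $w$ by $L^1$ approximation on its support.

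(b) By monotonicity, $w(t)=\nu((t,\infty))$ almost everywhere for a positive measure $\nu$. Thus $sF(s)=\int(1-e^{-su})\,\nu(du)$, which has positive real part when $\Re s>0$.

(c) If $F-c$ had finitely many zeros, (H) would make it constant. But $F(0)=1$ and $F(+\infty)=0$. The other statements follow from (a) and (b).

(d) Suppose $f(F(s),F(\tau-s))\equiv0$ for a nonzero polynomial $f(z,y)$. After dividing by a power of $y$, we may assume $f(z,0)\not\equiv0$. For $|c|>1$, let $s\to\infty$ within $F^{-1}(c)$. Then $F(\tau-s)\to0$ by (a), so $f(c,0)=0$. This holds for every $|c|>1$, a contradiction. ∎

*Proof of Proposition 3.3.* Each of the two conditions says that some minor, polynomial in the entries of $M$, is nonzero. For each condition it therefore suffices to find one real matrix, supported on $G$, that satisfies it.

A diagonal matrix with nonzero latent entries satisfies the second condition.

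For observability, give the latent self-loops distinct weights $d_m$. For each latent subprocess, keep one outgoing edge on a shortest path to the observed set, with weight one. Set all other entries to zero.

If observability failed, the nonzero $M$-invariant subspace $\bigcap_a\ker(PM^a)$ would contain a complex eigenvector $x$. Then $Px=0$, and $x$ is an eigenvector of the latent block. That block is triangular after reordering and has the simple eigenvalues $d_m$. The eigenvector for $d_m$ is supported on the retained path from $m$. All its entries on this path are nonzero, since $x_v=x_u/(d_m-d_v)$ along each latent edge $u\to v$. The last edge of the path gives $PMx\ne0$, a contradiction. ∎

## B Proof of Theorem 4.1

Suppose the models are 2-equivalent. By (1), the numerator of $K_{ij}-K'_{ij}$ vanishes at $(F(s),F(-s))$ for imaginary $s$, and hence for all $s$. Lemma A.1(d) gives $K=K'$.

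Comparing Taylor coefficients shows that the families $\{(M^\top)^ae_i\}$ and $\{(M'^\top)^ae_i\}$, with $i\le p$, have the same Gram matrix. The first family spans $\mathbb R^n$. So there is a linear isometry $Q:\mathbb R^n\to\mathbb R^{n'}$ with
$$Q(M^\top)^ae_i=(M'^\top)^ae_i .$$
Hence $n'\ge n$. If $n'=n$, then $Q$ is orthogonal, fixes $e_1,\dots,e_p$, and satisfies $QM^\top=M'^\top Q$. Thus $Q\in\mathbb O$ and $M'=QMQ^\top$.

Conversely, $M'=QMQ^\top$ gives $r_i'=Qr_i$ for $i\le p$, and so $K'=K$. This direction does not use observability. ∎

## C Proof of Theorem 4.2

**Step 1: Poles of the spectrum.** Consider any model and an observed index $i$. Write $r=r_i$ and $S=S_{ii}$. Formula (1) continues $S$ meromorphically to $\mathbb C$.

Let $d$ be the least common denominator of the entries of $r$, with $d(0)=1$. Each root $c$ of $d$ has $|c|>1$, and $v_c=(dr)(c)$ is nonzero.

The rational function $g_c(y)=v_c^\top r(y)$ is not identically zero. Indeed, $v_c$ lies in the complex span of the Taylor coefficients of $r$. These are real, so $\bar v_c$ lies in that span too, and $v_c^\top\bar v_c\neq0$.

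All zeros of $d\circ F$ lie in $\Re s<0$. On that half-plane, $(d\circ F)S$ is holomorphic, and its value at $\sigma\in F^{-1}(c)$ is $g_c(F(-\sigma))$. Call $\sigma$ *cancelled* if this value is zero. Since $g_c$ has no zeros in a punctured neighbourhood of $0$, Lemma A.1(c) shows that every model has only finitely many cancelled zeros.

**Step 2: Generically no zero is cancelled.** Replacing $M$ by $tM$ replaces $r(z)$ by $r(tz)$. A cancelled zero for $tM$ therefore satisfies
$$tF(\sigma)=c,\qquad tF(-\sigma)=y_0,$$
where $c$ is a root of $d$ and $y_0$ is a zero of $g_c$. Then $cF(-\sigma)=y_0F(\sigma)$. By Lemma A.1(d), this equation has countably many solutions $\sigma$, and each determines $t$.

The set of matrices with a cancelled zero is measurable, being a projection of a Borel set. It meets each ray in a countable set, so it is null.

From now on, let $\mathcal H$ be observable with no cancelled zero for any $i$. Since $\operatorname{tr}M>0$, the matrix $M$ is not nilpotent. By observability, some $r_i$ is then not a polynomial. Fix this $i$, so that $d$ is nonconstant.

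**Step 3: An algebraic relation between the kernels.** Let $\mathcal H'$ be 2-equivalent to $\mathcal H$, so that $S'=S$. Put $\rho=(d'\circ F')/(d\circ F)$. Then
$$(d'\circ F')S=\rho\cdot(d\circ F)S .$$
At a zero of $d\circ F$, the left side is holomorphic and $(d\circ F)S$ is nonzero. Hence $\rho$ is entire.

Every zero of $\rho$ is a cancelled zero of $\mathcal H'$, so there are finitely many. As an entire quotient of functions of order at most one, $\rho$ has order at most one. Also $\rho(s)\to1$ as $s\to+\infty$. By (H),
$$d'(F')=d(F).$$
In particular, $d'$ is nonconstant and the field $\mathbb K=\mathbb C(F,F')$ has transcendence degree one.

**Step 4: The kernels coincide.** By Lemma A.1(d), $\mathbb K$ and its image under $s\mapsto-s$ are algebraically independent over $\mathbb C$. Algebraically independent extensions of an algebraically closed field are linearly disjoint (Lang, 2002, Ch. VIII, §4). Let $f_m$ and $f'_m$ be the entries of $r\circ F$ and $r'\circ F'$. The identity $S=S'$ then gives
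$$\sum_m f_m\otimes f_m=\sum_m f'_m\otimes f'_m\quad\text{in }\mathbb K\otimes_{\mathbb C}\mathbb K .$$

The $f_m$ are real on the real axis. In a basis of their real span, which is also a basis of their complex span, the left tensor has a positive definite coefficient matrix. So the tensor determines the complex span of the $f_m$. The same holds on the right, and the two spans agree.

Now $r(z)-e_i=zM^\top r(z)$, and $M^\top r\not\equiv0$. Hence the $f_m$ generate the field $\mathbb C(F)$. Likewise the $f'_m$ generate $\mathbb C(F')$. Thus $\mathbb C(F)=\mathbb C(F')$, and $F'$ is a Möbius transformation of $F$.

On the real axis, both functions tend to $0$ at $+\infty$, equal $1$ at $0$, and tend to $\infty$ at $-\infty$. The transformation fixes three points, so $F'=F$. ∎

## D Proof of Theorem 4.4

For a graph $H$, let $V_H$ be the space of real matrices supported on its edges, and let $V_H^{\mathbb C}$ be its complexification. A point of either space is *generic* if its free entries are algebraically independent over $\mathbb Q$. Almost every point of $V_H$ is generic. Call $H$ *oriented* if it has all latent self-loops and no reciprocal latent pair.

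Let $\mathbb O^{\mathbb C}$ be the group of complex matrices $Q=\operatorname{diag}(I_p,Q_0)$ with $Q^\top Q=I$. Let $\mathfrak o$ be the space of skew-symmetric matrices supported on the latent block. Fix a real diagonal matrix $D$ with zero observed entries and distinct latent entries $d_i$. For $Z\in\mathfrak o$,
$$[Z,D]_{ij}=Z_{ij}(d_j-d_i). \tag{3}$$
So $Z\mapsto[Z,D]$ is a bijection onto the symmetric matrices with zero diagonal that are supported on the latent block.

### D.1 No rotation is sparser

**Lemma D.1.** Let $G$ be oriented and $M\in V_G$ generic. Suppose $M_1=QMQ^\top\in V_H^{\mathbb C}$, where $Q\in\mathbb O^{\mathbb C}$ and $H$ is any graph with $\dim V_H\le\dim V_G$. Then the dimensions are equal, $M_1$ is generic in $V_H^{\mathbb C}$, and the entries of $Q$ are algebraic over $\mathbb Q(M)$.

*Proof.* Consider the linear map $Z\mapsto[Z,X]\bmod V_G^{\mathbb C}$ on the complexification of $\mathfrak o$. It is injective at $X=D$, by (3) and because $G$ is oriented. Some maximal minor is thus a nonzero integer polynomial in $X$, so the map is injective at $X=M$.

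Let $\delta$ be a derivation of the field $\mathbb Q(M,Q)$ that vanishes on $\mathbb Q(M_1)$. The matrix $Z=Q^\top\delta Q$ is skew-symmetric and supported on the latent block. Differentiating $M=Q^\top M_1Q$ gives $[M,Z]=\delta M\in V_G^{\mathbb C}$. Hence $Z=0$, so $\delta Q=0$, $\delta M=0$ and $\delta=0$.

It follows that $\mathbb Q(M,Q)$ is algebraic over $\mathbb Q(M_1)$. Therefore
$$\dim V_G\le\operatorname{trdeg}\mathbb Q(M,Q)=\operatorname{trdeg}\mathbb Q(M_1)\le\dim V_H .$$
Equality holds throughout, which proves all three claims. ∎

### D.2 Rigidity at weak cross-excitation

Let $H$ be oriented. For each latent pair, choose one of its two matrix positions that vanishes on $V_H$. By (3) and the analytic implicit function theorem, there are small Frobenius balls around $D$ and $I$ with the following property. For each real $X$ in the first ball, exactly one $Q\in\mathbb O$ in the second makes the chosen entries of $QXQ^\top$ vanish.

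Denote this rotation by $Q_H(X)$, and put $\Phi_H(X)=Q_H(X)XQ_H(X)^\top$. The map $Q_H$ is analytic, depends only on the latent block of $X$, and equals $I$ on $V_H$. By uniqueness, it commutes with conjugation by diagonal sign matrices.

**Lemma D.2.** Let $H$ and $G'$ be oriented graphs with equally many edges, and let $H$ have no homogeneous latent clique. If $\Phi_H(X)\in V_H$ for all $X\in V_{G'}$ in the ball, then $G'=H$.

*Proof.* Write $Q=Q_H$ and $\Phi=\Phi_H$. Let $E_{ij}$ denote the matrix units.

*Step 1: The adjacencies agree.* Differentiate $\Phi$ at $D$ in a direction $E_{ij}\in V_{G'}$. This gives $E_{ij}+[Z,D]\in V_H$ for some $Z\in\mathfrak o$. The commutator is symmetric and supported on the latent block. So each edge of $G'$ with an observed endpoint lies in $H$, and each latent pair adjacent in $G'$ is adjacent in $H$. Since the edge counts agree, both inclusions are equalities. The graphs can differ only by reversing latent edges.

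*Step 2: Mixed sets.* For a latent set $U$, let $\mathcal X_U$ consist of those $X\in V_{G'}$ in the ball whose off-diagonal entries vanish outside $U\times U$. For such $X$ and $k\notin U$, changing the sign of coordinate $k$ fixes $X$. Hence $Q(X)e_k=\pm e_k$, and the sign is positive because $Q(X)$ is near $I$.

Call $U$ *mixed* if no coordinate subspace $\mathbb R^J$, with $\emptyset\ne J\subsetneq U$, is invariant under all $Q(X)$ with $X\in\mathcal X_U$.

Suppose $G'\ne H$. The endpoints of a reversed edge form a mixed set. Otherwise $Q$ would equal $I$ on the corresponding $\mathcal X_U$, and that edge of $G'$ would lie in $H$. Let $U$ be a maximal mixed clique containing these endpoints. We show that $U$ is homogeneous in $H$.

*Step 3: A latent $k\notin U$ is adjacent to all or none of $U$.* Let $J$ be the set of neighbours of $k$ in $U$, and take $u\in J$. Assume $E_{uk}\in V_{G'}$. The other case exchanges rows and columns.

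Fix $X\in\mathcal X_U$ and let $t=X_{kk}$ vary over a small interval. By uniqueness, neither $Q(X)$ nor the $U\times U$ block $Y$ of $\Phi(X)$ depends on $t$. Differentiating $\Phi$ in the direction $E_{uk}$ gives
$$Q(X)e_ue_k^\top+[Z,\Phi(X)]\in V_H$$
for some $Z\in\mathfrak o$. Put $\kappa=Z_{U,k}$. On $U$, column $k$ and transposed row $k$ of this matrix are
$$x=Q(X)e_u+(tI-Y)\kappa,\qquad y=(tI-Y^\top)\kappa .$$

Since $H$ is oriented, it forces $x_v=0$ or $y_v=0$ for each $v\in U$. Choose one such equation for every $v$. They form a square system $(tI-C)\kappa=c$, with $C$ and $c$ independent of $t$. Apart from finitely many $t$, the vector $\kappa$ is therefore a rational function of $t$ that vanishes at infinity.

For $v\in U\setminus J$, both $x_v$ and $y_v$ vanish. Subtracting,
$$(Q(X)e_u)_v=\big((Y-Y^\top)\kappa(t)\big)_v .$$
This rational identity holds on an interval, and hence identically. Letting $t\to\infty$ gives $(Q(X)e_u)_v=0$. So $\mathbb R^J$ is invariant, and $J$ is empty or equal to $U$.

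*Step 4: The directions agree across $U$.* Let $k\notin U$ be observed, or latent and adjacent to all of $U$. Take $X\in\mathcal X_U$. Form $X^+$ by adding small weights on the edges of $G'$ between $k$ and $U$. We claim that $Q(X^+)=Q(X)$.

If $k$ is observed, the latent blocks of $X$ and $X^+$ agree, and the claim follows.

If $k$ is latent, maximality shows that $U\cup\{k\}$ is not mixed. Since $U$ is mixed, the invariant subspace witnessing this is $\mathbb R^U$ or $\mathbb Re_k$. In either case, orthogonality gives $Q(X^+)e_k=e_k$. So $Q(X^+)XQ(X^+)^\top$ is obtained from $\Phi(X^+)$ by erasing the off-diagonal entries of row and column $k$. It therefore lies in $V_H$, and uniqueness proves the claim.

Let $J'$ and $J$ be the sets of children of $k$ within $U$, in $G'$ and $H$ respectively. Column $k$ of $\Phi(X^+)$ shows that $Q(X)\mathbb R^{J'}\subseteq\mathbb R^J$. Taking $X=D$ gives $J'\subseteq J$. The same holds for parents, using row $k$. Together with Step 1, these inclusions give $J'=J$.

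Hence $\mathbb R^J$ is invariant, so $J$ is empty or equal to $U$. The same is true of the parents of $k$. Thus $U$ is a homogeneous latent clique of $H$, a contradiction. ∎

**Lemma D.3.** Let $G$ and $G'$ be oriented graphs with equally many edges, and let $G$ have no homogeneous latent clique. For almost all $X\in V_{G'}$ sufficiently near $D$, every $Q\in\mathbb O$ with $QXQ^\top\in V_G$ is a signed permutation matrix satisfying $QV_{G'}Q^\top=V_G$.

*Proof.* If $QDQ^\top\in V_G$, this symmetric matrix is diagonal, because $G$ is oriented. Then $Q$ is a signed permutation.

By compactness of $\mathbb O$, for $X$ near $D$ every solution $Q$ is close to a signed permutation $\Pi\in\mathbb O$. Let $H$ be the relabelling of $G$ with $V_H=\Pi^\top V_G\Pi$. Uniqueness gives $Q=\Pi\,Q_H(X)$ and $\Phi_H(X)\in V_H$.

The last condition is analytic in $X\in V_{G'}$. It holds either on a null set or on the whole ball. Discard the null sets arising from the finitely many $H$. In the remaining case, Lemma D.2 gives $H=G'$. Then $Q_H(X)=I$ and $Q=\Pi$. ∎

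### D.3 Proof that (2) implies (1)

Take parameters for which $M$ is generic, the model is observable, and the conclusion of Theorem 4.2 holds. Let $\mathcal H'$ be 2-equivalent. Then $w'=w$ and $q'\ge q$. It remains to treat the case where $q'=q$ and $\mathcal H'$ has no more cross edges than $G$.

By Theorem 4.1, $M'$ is a latent rotation of $M$. Let $G'$ be the graph of $\mathcal H'$ with all latent self-loops added. The observed blocks of $M$ and $M'$ agree, so $\dim V_{G'}\le\dim V_G$. By Lemma D.1, the dimensions are equal and $M'$ is generic in $V_{G'}$. In particular, $G'$ is exactly the graph of $\mathcal H'$.

**The complex count.** For a matrix $X$, define
$$\mathcal F(X)=\{Q\in\mathbb O^{\mathbb C}:QXQ^\top\in V_G^{\mathbb C}\}.$$
By Lemma D.1, the algebraic set $\mathcal F(M)$ is countable, and hence finite. Let $N$ be its size. Since $M'$ is a rotation of $M$, also $|\mathcal F(M')|=N$.

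Any two generic points of the same coordinate space are related by a field automorphism of $\mathbb C$, and this automorphism matches their sets $\mathcal F$. Thus $|\mathcal F(X)|=N$ for every generic $X\in V_G$ and every generic $X\in V_{G'}$.

**Parity.** Let $\mathbb S$ be the finite group of signed permutations in $\mathbb O$ that preserve $V_G$ under conjugation. It acts freely on $\mathcal F(X)$ by left multiplication. For real $X$, complex conjugation is an involution on the orbits.

If an orbit is fixed, then $\bar Q=\Pi Q$ for some $\Pi\in\mathbb S$. The matrix $\Pi=\bar QQ^\top$ is both orthogonal and Hermitian positive definite, so $\Pi=I$. The fixed orbits are therefore exactly the real ones. For real generic $X$ in either space,
$$\#\{\text{real orbits in }\mathcal F(X)\}\equiv N/|\mathbb S|\pmod 2. \tag{4}$$

Apply Lemma D.3 with both graphs equal to $G$. It gives a generic $X\in V_G$ whose real solutions form the single orbit $\mathbb S$. Hence $N/|\mathbb S|$ is odd.

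By (4), every generic $X\in V_{G'}$ has a real solution. Generic points are dense and $\mathbb O$ is compact, so
$$\text{every }X\in V_{G'}\text{ satisfies }QXQ^\top\in V_G\text{ for some }Q\in\mathbb O. \tag{5}$$

**Conclusion.** Suppose $G'$ had a reciprocal latent pair $i,j$. By (5), some rotation of $E_{ij}-E_{ji}$ would lie in $V_G$. That rotation is nonzero, skew-symmetric and supported on the latent block, which is impossible because $G$ is oriented.

So $G'$ is oriented. By (5) and Lemma D.3, a signed permutation in $\mathbb O$ maps $V_{G'}$ onto $V_G$. Thus $G'$ is a relabelling of $G$. ∎

### D.4 Proof that (1) implies (2)

Let $U$ be a homogeneous latent clique, and choose a cross edge $i\to j$ inside it. By admissibility, some $k\notin U$ is a child of a member of $U$, and hence of all of $U$.

Form $G'$ by adding $j\to i$ and deleting $j\to k$. It has as many cross edges as $G$. It is not a relabelling of $G$, since it has a reciprocal latent pair.

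Choose a diagonal matrix $D_U$ on $U$ with small distinct positive entries and $d_j>d_i$. Apply the construction of Section D.2 to the subgraph of $G$ on $U$. For $X$ whose $U\times U$ block is near $D_U$, it gives a rotation $Q(X)$ that acts only on $U$. By homogeneity of $U$, the map $\Phi(X)=Q(X)XQ(X)^\top$ sends such matrices of $V_{G'}$ into $V_G$. It is the identity on the common hyperplane $V_G\cap V_{G'}$.

Let $X^0$ lie in this hyperplane, with block $D_U$. The derivative of $Q$ in the direction $E_{ij}$ is a matrix $Z$ supported on the pair $\{i,j\}$, and $Z_{ij}=1/(d_i-d_j)$ by (3). Therefore
$$\frac{\partial\Phi_{kj}}{\partial X_{ij}}(X^0)=[Z,X^0]_{kj}=\frac{X^0_{ki}}{d_j-d_i}.$$

By continuity, we can choose $M^0$ in the hyperplane that is positive on all common edges, has row sums below one, and at which this derivative is positive. Then $\Phi$ is a local diffeomorphism at $M^0$ that maps the side $X_{ij}>0$ onto the side $X_{kj}>0$.

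So a nonempty open set of nonnegative matrices with graph $G$ consists of rotations of nonnegative matrices with graph $G'$. For every $\lambda$ near $(1,\dots,1)$, both matrices define valid models with rates $\lambda$. These models are 2-equivalent by Appendix B. This also proves the last statement of the theorem. ∎

## E Proof of Theorem 4.5

**Lemma E.1.** Let $M$ come from a nondegenerate model. Let $\Delta$ be a symmetric trilinear form with $\Delta(\cdot,\cdot,e_i)=0$ for $i\le p$. If $B^\Delta_{ijk}\equiv0$ for all observed $i,j,k$, then $\Delta=0$.

*Proof.* The identities continue meromorphically to all complex $s_1,s_2,s_3$ with sum zero. Let
$$\mathcal K=\{x\in\mathbb C^n:\Delta(\cdot,\cdot,x)=0\}.$$
Take a nonzero eigenvalue $1/c$ of $M$, so that $|c|>1$. Write the principal part of $(I-yM)^{-1}$ at $c$ as $\sum_{h\ge1}C_h(y-c)^{-h}$. We claim that every $C_h$ has range in $\mathcal K$. If not, take the largest $h$ for which this fails.

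Fix $\sigma\in F^{-1}(c)$. Outside a discrete set of $s_1$, none of $F(\pm s_1)$ and $F(\pm(\sigma-s_1))$ is a pole of the resolvent. Fix such an $s_1$ and let $s_3\to-\sigma$.

The vector $r_k(F(s_3))$ stays bounded, because $\Re(-\sigma)>0$. So the first three terms of (2) stay bounded. Multiplying (2) by $(F(-s_3)-c)^h$ and passing to the limit gives
$$\Delta\big(r_i(F(s_1)),\ r_j(F(\sigma-s_1)),\ C_h\,r_k(F(-\sigma))\big)=0 .$$

By Lemma A.1(d), we may replace $F(s_1)$ and $F(\sigma-s_1)$ by independent variables. Observability then gives $C_hr_k(F(-\sigma))\in\mathcal K$. By Lemma A.1(c), $F(-\sigma)$ takes infinitely many values as $\sigma$ varies. Hence $C_hr_k(z)\in\mathcal K$ identically in $z$. Observability now puts the range of $C_h$ in $\mathcal K$, a contradiction.

Let $x$ lie in the generalized eigenspace of $1/c$. Then $(I-yM)^{-1}x$ has no pole except $c$ and vanishes at infinity, so it equals its principal part. Setting $y=0$ gives $x=\sum_h(-c)^{-h}C_hx\in\mathcal K$.

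Thus $\mathcal K$ contains the range of $M^n$. It also contains $e_1,\dots,e_p$. By nondegeneracy, these together span $\mathbb C^n$. ∎

*Proof of the theorem.* Theorem 4.1 gives $q'=q$ and $M'=QMQ^\top$. Put $u_m=Q^\top e_m$ and
$$T''=T'(Q\,\cdot,Q\,\cdot,Q\,\cdot)=\sum_m(\lambda'_m)^{-1/2}u_m^{\otimes3}.$$
Since $r'_i=Qr_i$ and $\Psi'=Q\Psi Q^\top$, the bispectrum of $\mathcal H'$ is $B^{T''}$, computed with $M$. The observed rates agree and $Q$ fixes the observed coordinates. So Lemma E.1 applies to $T-T''$, and $T=T''$.

For almost every $x$, the matrix $T(x,\cdot,\cdot)=\operatorname{diag}(\lambda_m^{-1/2}x_m)$ has simple eigenvalues. Each $u_m$ is one of its eigenvectors, so $u_m=\pm e_{\pi(m)}$ for a permutation $\pi$ of the latent indices. The identity
$$T(u_m,u_m,u_m)=(\lambda'_m)^{-1/2}>0$$
makes every sign positive and gives $\lambda'_m=\lambda_{\pi(m)}$. Hence $(M',\lambda')$ is a relabelling of $(M,\lambda)$, and the same holds for $(A',\mu')$.

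The last statement follows from Proposition 3.3 and Theorem 4.2. ∎

## F Proof of Theorem 5.1

We use one fact about random evaluation. Consider a space of dimension at most $N$ of real-analytic, possibly vector-valued, functions on a connected domain. Evaluation at $N$ independent points with densities is almost surely injective on it. Indeed, each new point almost surely reduces the dimension of any nonzero common kernel.

**Step 1.** By Lemma A.1(d) and this fact, almost surely no nonzero polynomial of degree at most $2\bar n$ in each variable vanishes at all the sampled points. The pair
$$g_0=\det(I-zM)\det(I-yM),\qquad f_0=g_0K_{ij}$$
solves the linear system. For any other solution, $fg_0-f_0g$ vanishes at the sampled points. It is therefore zero, and $f/g=K_{ij}$.

**Steps 2 and 3.** We have $\Gamma=\Omega\Omega^\top$, where $\Omega$ has blocks $PM^a$. By observability and the Cayley–Hamilton theorem, the first $\bar n$ blocks already have rank $n$. So $\operatorname{rank}\Gamma=n$, and $\hat\Omega=\Omega Q^\top$ for an orthogonal $Q$. The condition $\hat\Omega_0=P$ gives $Q\in\mathbb O$. The shift equations then have the unique solution $\hat M=QMQ^\top$.

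**Step 4.** The tensor $\sum_m\lambda_m^{-1/2}(Qe_m)^{\otimes3}$ solves the system. It is almost surely the only solution, by Lemma E.1 in rotated coordinates and the fact about random evaluation.

**Steps 5 and 6.** The random slice has eigenvectors $Qe_m$, and its eigenvalues $\lambda_m^{-1/2}x^\top Qe_m$ are almost surely distinct. The sign rule selects $u_m=Qe_m$, up to relabelling. The output formulas then invert the normalization of Section 3.2.

Apart from the eigendecomposition, every step is a linear solve, a truncated power-series division, a Gram factorization or a tensor contraction, each of size polynomial in $\bar n$. ∎
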